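# A One-Identity Proof of Exact Inference in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis of Greenberg et al. [1] computes the partition function of an energy-based model over all binary hierarchies on $N$ points in $\mathcal O(3^N)$ time. It also yields the MAP hierarchy, marginal probabilities and exact samples. The usual proof decomposes the set of all hierarchies at the root, factors the resulting sums, and identifies the table entries by induction. A separate cancellation argument then justifies the sampler. We show that the cancellation argument suffices on its own. Applied to the numbers the algorithm stores, it gives $z(X)\,Q(\mathtt H)=\phi(\mathtt H)$, where $z(X)$ is the output, $Q$ is the law of the sampler and $\phi$ is the potential of a hierarchy. Since $Q$ sums to one, $z(X)$ is the partition function. The same cancellation certifies the MAP hierarchy. The proof allows arbitrary nonnegative potentials, so it also covers sparse trellises.

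## 1 Introduction

In jet physics, phylogenetics and cancer genomics, one observes the leaves of a tree and wants to infer the tree. When the dataset is small, exact inference is possible. This paper gives a simpler proof that the known algorithms achieve it. We begin with the model of [1].

A *split* of a set $S$ is an unordered pair $L|R$ of nonempty disjoint sets with union $S$.

**Definition 1 (Hierarchical Clustering).** Let $X$ be a set of $N\ge 1$ points. Split $X$, and keep splitting the pieces until all are singletons. The family $\mathtt H$ of sets that appear, including $X$, is a *hierarchy* of $X$, and its members are *clusters*. We write $\mathsf{sibs}(\mathtt H)$ for the $N-1$ splits used and $\mathcal H(X)$ for the set of all hierarchies of $X$.

The family determines its splits, since the two halves of a cluster are the maximal clusters properly contained in it.

**Definition 2 (Energy-based Hierarchical Clustering).** Let $\psi$ assign a number $\psi(L,R)\ge 0$ to each split of each subset of $X$. The *potential* of a hierarchy and the *partition function* are

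$$
\phi(\mathtt H)=\prod_{L|R\,\in\,\mathsf{sibs}(\mathtt H)}\psi(L,R),
\qquad
Z(X)=\sum_{\mathtt H\in\mathcal H(X)}\phi(\mathtt H). \tag{1}
$$

When $Z(X)>0$, the *posterior* is $P(\mathtt H\mid X)=\phi(\mathtt H)/Z(X)$.

The main theorem of [1] says that a dynamic program over subsets computes $Z(X)$ in $\mathcal O(3^N)$ time. In [1], the entries of its table are first shown to be partition functions, and this fact is then used to analyze a top-down sampler.

We reverse the order. Each table entry is defined as a sum, so dividing the summands by the entry gives a probability distribution, whatever the entry turns out to mean. We can therefore analyze the sampler first. It returns each hierarchy with probability equal to its potential divided by the root entry. These probabilities add up to one, so the root entry is $Z(X)$. This way of identifying a normalizing constant has precedents in other settings, notably [3, 4], which we discuss in §4.

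**Contributions of this Paper.** The algorithms and their guarantees are due to [1]. Our contribution is the proof, which uses no result of that paper.

- **Partition Function and Sampling.** One short argument proves both theorems (§A.1–A.2). It needs no decomposition of $\mathcal H(X)$, no factoring of sums over trees, and no induction over the trellis.
- **MAP Inference.** The same identity bounds the potential of every hierarchy, with equality for the one the algorithm returns (§A.3).
- **Marginals and Sparse Trellises.** These follow by changing one leaf value (§A.4) and by setting potentials to zero (§3).

## 2 Hierarchical Cluster Trellis

### 2.1 Trellis Data Structure

The full trellis has a vertex for each nonempty $S\subseteq X$, joined to the halves of every split of $S$. Each vertex stores a number and, for MAP inference, a backpointer.

As is implicit in [1], we charge unit cost for an evaluation of $\psi$, an arithmetic operation, a table access, an operation on $N$-bit masks, and a uniform random number. The subsets of a set can then be listed in constant time each.

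All of our results rest on the following statement about a single tree.

**Proposition 1 (Cancellation).** *Let $v$ be a real function on the nonempty subsets of $X$, and $p$ a real function on their splits, such that*

$$
v(L\cup R)\,p(L,R)=\psi(L,R)\,v(L)\,v(R) \tag{2}
$$

*for every split. Then every $\mathtt H\in\mathcal H(X)$ satisfies*

$$
v(X)\prod_{L|R\,\in\,\mathsf{sibs}(\mathtt H)}p(L,R)\;=\;\phi(\mathtt H)\prod_{x\in X}v(\{x\}). \tag{3}
$$

See §A.1 for the proof.

### 2.2 Computing the Partition Function

We restate the algorithm of [1]. We write $z$ for the stored values, to keep them distinct from the sums $Z$ in Eq. 1. Initially only the values $z(\{x\})=1$ are stored.

**Algorithm 1** `PartitionFunction(S)`

```
if z(S) is not stored:
    pick x in S and set t ← 0
    for each L with x ∈ L ⊊ S:
        t ← t + ψ(L, S∖L) · PartitionFunction(L) · PartitionFunction(S∖L)
    store z(S) ← t
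return z(S)
```

Exactly one half of each split of $S$ contains $x$. Whichever $x$ is picked, the value stored for $|S|\ge2$ is therefore

$$
z(S)=\sum_{L|R\text{ a split of }S}\psi(L,R)\,z(L)\,z(R). \tag{4}
$$

**Theorem 1.** *For every $\psi\ge0$, Algorithm 1 on input $X$ returns $Z(X)$. It uses $\mathcal O(3^N)$ time and $\mathcal O(2^N)$ space.*

We prove this in §A.2. Applying the theorem to each subset gives $z(S)=Z(S)$. The recursion for $Z$, which is the starting point in [1], thus becomes a consequence.

**Corollary 2.** *For $N\ge2$, the ratio of the number of hierarchies to $3^N$ is $\frac1{2\sqrt\pi}\left(\frac23\right)^N\Gamma\!\left(N-\frac12\right)$. Hence Algorithm 1 is faster than enumeration by a super-exponential factor.*

The calculation is in §A.5.

### 2.3 Computing the MAP Hierarchical Clustering

Replacing the sum in Algorithm 1 by a maximum gives the table

$$
m(\{x\})=1,\qquad m(S)=\max_{L|R\text{ a split of }S}\psi(L,R)\,m(L)\,m(R). \tag{5}
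$$

Store a maximizing split as the backpointer of $S$. Let $\mathtt H^\star$ be the hierarchy obtained by following backpointers from $X$.

**Proposition 2.** *We have $\phi(\mathtt H^\star)=m(X)=\max_{\mathtt H\in\mathcal H(X)}\phi(\mathtt H)$, and $\mathtt H^\star$ is found in $\mathcal O(3^N)$ time.*

See §A.3 for the proof.

### 2.4 Computing Marginals

Fix a nonempty $C\subseteq X$. Let $X/C$ be the dataset in which $C$ is merged into one point $c$. On this dataset, $\psi$ is evaluated by expanding $c$ back into $C$. For $w\ge0$, let $z_w$ be the output of Algorithm 1 on $X/C$ when the leaf $\{c\}$ is initialized to $w$ instead of $1$.

**Proposition 3.** *Suppose $Z(X)>0$, and let $\mathtt T\in\mathcal H(C)$. Then*

$$
P(\mathtt T\text{ is a subtree of }\mathtt H\mid X)=\frac{z_{\phi(\mathtt T)}}{Z(X)},
\qquad
P(C\in\mathtt H\mid X)=\frac{z_{Z(C)}}{Z(X)}.
$$

*Each marginal can be computed in $\mathcal O(3^N)$ time.*

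See §A.4 for the proof.

### 2.5 Sampling from the Posterior Distribution

Once the table $z$ is filled, give each split $L|R$ of $S$ its share of the sum in Eq. 4:

$$
p(L,R)=\frac{\psi(L,R)\,z(L)\,z(R)}{z(S)}. \tag{6}
$$

If $z(S)=0$, let $p$ be uniform on the splits of $S$. In either case, $p$ is a probability distribution on the splits of $S$ by construction. The sampler of [1] draws from these distributions, starting at the root.

**Algorithm 2** `Sample(S)`

```
if |S| = 1: return {S}
draw a split L|R of S with probability p(L,R)
return {S} ∪ Sample(L) ∪ Sample(R)
```

**Theorem 3.** *If $Z(X)>0$, Algorithm 2 on input $X$ returns each hierarchy $\mathtt H$ with probability $P(\mathtt H\mid X)$.*

Theorems 1 and 3 share one proof, given in §A.2.

## 3 Sparse Hierarchical Cluster Trellis

A sparse trellis keeps $X$, the singletons and some other vertices. It also keeps some of the splits of these vertices into two retained vertices. It *realizes* the hierarchies that use only retained splits. Assume that one of these has positive potential.

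Set $\psi$ to zero on every split that is not retained. Realized hierarchies keep their potentials, and all others get potential zero. The terms that the sparse algorithms skip in Eqs. 4 and 5 are now zero, so skipping them changes nothing (an empty sum or maximum is read as $0$).

Since §2 allows zero potentials, its results give exact inference over the realized hierarchies. The tables are filled in time linear in the number of retained vertices and splits.

## 4 Related Work

**Earlier proofs.** Greenberg et al. [1] group hierarchies by their root split and factor the resulting expression four times: for the partition function, for the MAP, and for each kind of marginal. They then give a telescoping argument for the sampler. Our Proposition 1 is a division-free form of that last argument [1, §A.2]. What we add is that it can be applied before the table has been identified, and that it then does the identifying.

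The shortest earlier route we know treats the trellis as an instance of the inside algorithm over a semiring, following Goodman [2]. This merges the sum and maximum cases, but the sampler still needs its own argument. The table lists the steps each route needs for Theorem 1, Proposition 2 and Theorem 3.

| Step | Proof in [1] | Semiring proof | This paper |
|---|---|---|---|
| Bijection $\mathcal H(S)\cong\bigsqcup\mathcal H(L)\times\mathcal H(R)$ | yes | yes | no |
| Factoring a sum or maximum over pairs of trees | twice | once, abstractly | no |
| Induction identifying all table entries | yes | yes | no |
| Chain rule and cancellation along one tree | yes | yes | yes |
| Counting the splits | yes | yes | yes |

In place of the first three steps, we use only that probabilities sum to one and that a product of numbers in $[0,1]$ is at most one. The usual induction for the equality $z(X)=Z(X)$, taken alone, is also short. The saving is that it can be deleted altogether, since the argument needed for the sampler already proves that equality.

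**Sources of the ideas.** The closest precedent for our order of reasoning is Proposition 2 of Bengio et al. [3]. They compute the law of a random walk in a flow network, then sum over terminal states to identify the root flow with the partition function. Eq. 3 is an analogue for trees of the trajectory balance identity for such networks [5]. Much earlier, Greene, Nijenhuis and Wilf [4] proved the hook length formula by showing that certain ratios are the outcome probabilities of a random process.

Local normalization of weights is standard for grammars [6, 7] and sum-product networks [8]. Our MAP argument is the multiplicative form of reweighting by potentials in shortest-path problems [9]. Counting pairs of disjoint sets by three-way labelings is folklore.

**Other algorithms.** The $\mathcal O(3^N)$ recursion for an optimal tree was used before [1] in join ordering [10] and geometric clustering [11]. Later work runs A\* on the trellis, with the same worst-case bound [12]. Subset convolution gives faster algorithms for special cost functions [13, 14]. Those results do not cover an arbitrary $\psi$.

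## 5 Conclusion

The exactness of the cluster trellis follows from a cancellation along one tree. When the local factors sum to one, the cancellation gives the partition function and an exact sampler. When their maximum is one, it gives the MAP hierarchy. Marginals and sparse trellises need only a change of input.

## A Appendix

### A.1 Proof of Proposition 1

Start with $v(X)$ and multiply by the factors $p(L,R)$ one at a time, parents before children. By Eq. 2, each multiplication replaces the factor $v(L\cup R)$ of the piece being split by $\psi(L,R)\,v(L)\,v(R)$. At the end, each split has contributed its $\psi$, and the remaining pieces are the singletons. This is the right side of Eq. 3. ∎

### A.2 Proofs of Theorems 1 and 3

*Correctness.* The table $z$ and the probabilities $p$ of §2.5 satisfy Eq. 2. If $z(S)>0$, this is Eq. 6. If $z(S)=0$, every term of the nonnegative sum in Eq. 4 vanishes, so both sides are zero.

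Let $Q(\mathtt H)$ be the probability that Algorithm 2 returns $\mathtt H$. The algorithm always stops after $N-1$ draws with a hierarchy, so $\sum_{\mathtt H}Q(\mathtt H)=1$. It returns $\mathtt H$ exactly when each successive draw splits the current piece as $\mathtt H$ does. By the chain rule, $Q(\mathtt H)$ is the product of $p$ over $\mathsf{sibs}(\mathtt H)$. Since $z(\{x\})=1$, Proposition 1 reads

$$
z(X)\,Q(\mathtt H)=\phi(\mathtt H). \tag{7}
$$

Summing over $\mathtt H$ gives $z(X)=Z(X)$. If this number is positive, dividing Eq. 7 by it gives $Q(\mathtt H)=P(\mathtt H\mid X)$.

*Cost.* The table has fewer than $2^N$ entries, and the recursion has depth at most $N$. Each entry is computed at most once, so Algorithm 1 does constant work per entry and per split. A split $L|R$ of a subset is specified by labeling each point of $X$ "left", "right" or "neither". Hence there are at most $3^N$ splits in all. ∎

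### A.3 Proof of Proposition 2

For a split $L|R$ of $S$, put $p(L,R)=\psi(L,R)\,m(L)\,m(R)/m(S)$, or $p(L,R)=1$ if $m(S)=0$. Then Eq. 2 holds with $v=m$, both sides being zero when $m(S)=0$. By Eq. 5, we have $0\le p\le1$, and $p=1$ on every backpointer. Proposition 1 gives

$$
\phi(\mathtt H)=m(X)\prod_{L|R\,\in\,\mathsf{sibs}(\mathtt H)}p(L,R)\;\le\;m(X)
$$

for every $\mathtt H$, with equality for $\mathtt H^\star$. The cost is counted as in §A.2. ∎

### A.4 Proof of Proposition 3

Apply the argument of §A.2 to $X/C$ with leaf value $w$ at $c$. The product over leaves in Eq. 3 is now $w$, so $z_w=w\,Z(X/C)$.

Each hierarchy of $X$ with subtree $\mathtt T$ arises from a unique $\mathtt G\in\mathcal H(X/C)$ by attaching $\mathtt T$ at the leaf $c$. Its splits are those of $\mathtt T$ together with those of $\mathtt G$ (with $c$ expanded), so its potential is $\phi(\mathtt T)\,\phi(\mathtt G)$. These hierarchies therefore have total potential $\phi(\mathtt T)\,Z(X/C)=z_{\phi(\mathtt T)}$.

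A hierarchy containing $C$ has exactly one subtree in $\mathcal H(C)$. Summing over $\mathtt T$, the hierarchies containing $C$ have total potential $Z(C)\,Z(X/C)=z_{Z(C)}$.

Dividing by $Z(X)$ gives both formulas. Each needs at most three runs of Algorithm 1 on at most $N$ points. ∎

### A.5 Proof of Corollary 2

We recall the classical count of hierarchies. A hierarchy on $N$ points has $2N-1$ clusters. Each hierarchy on $N+1$ points arises exactly once by inserting the last point as the sibling of a cluster in a hierarchy on the first $N$. Hence $|\mathcal H(X)|=(2N-3)!!$.

The identity $\Gamma(N-\tfrac12)=(2N-3)!!\,\sqrt\pi/2^{N-1}$ gives the stated ratio. Passing from $N$ to $N+1$ multiplies this ratio by $(2N-1)/3$, which tends to infinity, so the ratio outgrows every exponential. ∎
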